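\documentclass[journal, onecolumn, draftcls,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{Multiple Threshold Schemes For Short Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study perfect schemes that share short, independent, uniform secrets among $N$ participants with $K$ different threshold values. A single threshold $1<t<N$ is known to need shares of about $\log N$ bits even for a one-bit secret, and sharing the secrets separately pays this price for every such threshold. We show that the price can be amortized over different thresholds. For every set of thresholds, with one secret per threshold, there is an explicit linear scheme whose shares exceed the total length of the secrets by at most $N-2$ bits. In particular, one bit can be shared at each of the thresholds $2,\ldots,N$ with shares of at most $2N-3$ bits, while separate sharing needs $\log N!$ bits.

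With one $\ell$-bit secret per threshold, our scheme spends at most $\max\{\ell,\log(N/K)\}+\log\log(2N/K)+5$ bits per threshold. We also prove a converse that adds up over the gaps between thresholds. As $N/K\to\infty$, for evenly spaced thresholds and for almost all sets of thresholds, it shows that the scheme is asymptotically optimal among linear schemes, and that nonlinear schemes can save at most a fraction $2^{-\ell}+o(1)$. For evenly spaced thresholds we get corresponding results for the randomness and for the secret length needed to approach the optimal information ratio. The case of tightly clustered thresholds with $K=o(N)$ is left open.
\end{abstract}

\section{introduction}

In a threshold scheme, a dealer distributes a secret among $N$ participants so that any $t$ of them can decode it and any $t-1$ of them learn nothing \cite{shamir}. Each share is at least as long as the secret \cite{kgh}, and Shamir's scheme meets this bound once the secret has about $\log N$ bits.

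Short secrets are more expensive. Kilian and Nisan proved that for $t\geq2$ the average share has at least $\log(N-t+2)$ bits, even if the secret is one bit \cite{kn,ccx}. Bogdanov, Guo and Komargodski proved that for $1<t<N$ some share has at least $\log(t+1)$ bits \cite{bgk}. Hence every such threshold costs $\log N-O(1)$ bits. A logarithmic expansion is also unavoidable for schemes that work over every Abelian group \cite{cf}. The usual way around this barrier is to give up the exact threshold and use a ramp scheme \cite{cc}.

A dealer may also hold several secrets with different threshold values. The strong secure condition asks that a set of participants learn nothing about the whole collection of secrets it may not decode. The weak one protects each of these secrets individually. Under the strong condition, combining independent schemes is optimal for long secrets \cite{dm}. Under the weak condition, a share is still at least as long as the sum of the lengths of secrets with different thresholds \cite{hrs}. Wu, Liu and Kang \cite{wlk} studied the weak condition for arbitrary structures. They found the optimal average information ratio and the optimal randomness ratios, as well as the information ratio in three cases.

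These ratios are infima over all secret lengths, so they do not tell how many bits are needed for given secrets. With $K$ different thresholds, the schemes of \cite{wlk} for the information ratio give some participant at least $K$ elements of a field of size larger than $N$. This suggests a direct-sum question. The cost $\ell$ of an $\ell$-bit secret adds up over different thresholds. Does the cost $\log N$ add up too?

In this paper we show that it does not, and that $\log(N/K)$ takes its place when the thresholds are spread out. Decoding and secrecy are perfect throughout, and all thresholds are exact. For one secret per threshold our results are the following.
\begin{enumerate}
\item For every set of thresholds, shares need to exceed the total length of the secrets by at most $N-2$ bits (Theorem \ref{thm_upper}). When all thresholds are used, each one-bit secret thus costs less than two bits. The same construction works over every finite Abelian group (Corollary \ref{cor_group}).
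\item For $\ell$-bit secrets, and for evenly spaced or typical thresholds with $N/K\to\infty$, the optimal linear scheme has shares of $(1+o(1))K\max\{\ell,\log(N/K)\}$ bits. Arbitrary schemes need at least a fraction $1-2^{-\ell}-o(1)$ of this (Theorem \ref{thm_sharp}).
\item The information ratio $(1+\epsilon)K$, where $K$ is the optimum, is reached with secrets of $\lceil\log\min\{N,1+(N-1)/(\epsilon K)\}\rceil$ bits. For evenly spaced thresholds and $\epsilon\leq1$, this length is necessary up to a factor $1+\epsilon$ and lower-order terms (Theorem \ref{thm_ratio}).
\end{enumerate}
For thresholds that are spread out, we also find the order of the share size with any number of secrets per threshold, under both secure conditions (Theorem \ref{thm_order}). For evenly spaced thresholds we bound the randomness as sharply as the share size (Theorem \ref{thm_rand}).

In the achievability part we evaluate a single polynomial over a ring of truncated power series, and let its degree grow with the power of the series variable. Interpolation loses some precision, because a small field has too few evaluation points. This loss is paid only once for all thresholds. For a single threshold, interpolation at points whose differences are not invertible is used in \cite{cf,cfs}. The closest construction we know is the evolving threshold scheme of \cite{cheng}, which evaluates at binary polynomials modulo a power of the variable. The new ingredient here is the growing degree.

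In the converse part we cut the entropy of a share into one piece per threshold, refining the chain of conditional mutual informations used in \cite{wlk}. We then prove a bound of Kilian--Nisan type for every piece. For nonlinear schemes this needs a version of their bound that is stated in terms of mutual information and tolerates decoding errors. We combine it with the familiar fact that conditioning on random coordinates makes the remaining ones nearly pairwise independent, see for example \cite{rt}.

\section{problem formulation}
\subsection{system model}

Logarithms are to base $2$. We write $[N]=\{1,\ldots,N\}$ and $P_A=(P_i)_{i\in A}$. The model is that of \cite{wlk}, except that the secrets are uniform with prescribed lengths and the thresholds are listed in increasing order.

\begin{Definition}[Multiple Threshold Scheme]\normalfont
A structure consists of the number $N$ of participants, thresholds $2\leq t_1<\cdots<t_K\leq N$, and positive integers $n_k,\ell_k$ for $k\in[K]$. A scheme for it consists of finite random variables $P_1,\ldots,P_N$, the shares, and independent secrets $S_{k,j}$, $k\in[K]$, $j\in[n_k]$, where $S_{k,j}$ is uniform on $\{0,1\}^{\ell_k}$. For every $k\in[K]$ it satisfies the first condition below and one of the other two.
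\begin{enumerate}
\item The decodable condition: if $|A|\geq t_k$, then $P_A$ determines every $S_{k,j}$.
\item The strong secure condition: if $|A|<t_k$, then $P_A$ is independent of the collection of all $S_{k',j}$ with $k'\geq k$.
\item The weak secure condition: if $|A|<t_k$, then $P_A$ is independent of each single $S_{k,j}$.
\end{enumerate}
The scheme is \emph{linear} if all secrets and shares are $\mathbb F_2$-linear functions of a uniform binary vector.
\end{Definition}

The \emph{share size} of a scheme is the logarithm of the size of its largest share alphabet, so it is at least $\max_iH(P_i)$. Its \emph{randomness} is $H(P_{[N]})-\sum_kn_k\ell_k$. Let $s$ be the smallest share size under the weak secure condition, and let $s^{\mathrm{lin}}$ be the same minimum over linear schemes.

A structure is \emph{simple} if every $n_k$ equals $1$. For simple structures our schemes are strongly secure and our converses use only weak security, so the results hold under either condition.

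Put $t_{K+1}=N+1$, and define
\begin{equation}
g_k=t_{k+1}-t_k,\qquad g=\frac{N-1}{K},\qquad G=\Big(\prod_{k\in[K]}g_k\Big)^{1/K}.
\end{equation}
We call $g_k$ the \emph{gaps}. Their sum is at most $N-1$, so $1\leq G\leq g$. The thresholds are \emph{evenly spaced} if $g$ is an integer and $t_k=2+(k-1)g$ for all $k$, in which case every $g_k$ equals $g$. The case $g=1$ consists of all thresholds $2,\ldots,N$.

\subsection{lower bound}\label{sec_lower}

Fix a weakly secure scheme and keep one secret $S_k=S_{k,1}$ for each threshold. For $a\in[N]$, let $W_a=S_k$ if $a=t_k$, and let $W_a$ be constant if $a$ is not a threshold. Define
\begin{align}
h_a&=\operatorname*{avg}_{|B|=a}H(P_i|P_B,W_{a+1}),&&0\leq a\leq N-1,\\
e_a&=\operatorname*{avg}_{|B|=a-1}I(P_i;P_j|P_B,W_a),&&1\leq a\leq N-1,
\end{align}
and $e_N=h_{N-1}$. The averages run over all sets $B$ of the stated size and all distinct $i,j\notin B$. The \emph{cost} of the $k$-th threshold is
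\begin{equation}\label{def_cost}
c_k=\ell_k+\sum_{a=t_k-1}^{t_{k+1}-2}e_a .
\end{equation}

\begin{Lemma}\label{lem_dec}
The sequence $h_a$ is non-increasing and $c_k=h_{t_k-2}-h_{t_{k+1}-2}$. Moreover,
\begin{align}
\frac1N\sum_{i\in[N]}H(P_i)&=\sum_{k\in[K]}\ell_k+\sum_{a\in[N]}e_a\geq\sum_{k\in[K]}c_k,\label{dec_share}\\
H(P_{[N]})-\sum_{k\in[K]}\ell_k&\geq\sum_{k\in[K]}(t_k-1)c_k.\label{dec_rand}
\end{align}
\end{Lemma}
\begin{IEEEproof}
Let $d_a$ be the average of $H(P_i|P_B)$ over $|B|=a$ and $i\notin B$, and let $d_N=0$. The variable $W_a$ is independent of any $a-1$ shares and is determined by any $a$ shares. Hence
\[
d_{a-1}=H(W_a)+h_{a-1},\qquad h_{a-1}=e_a+d_a\qquad(a\in[N]).
\]
So $h_{a-1}-h_a=e_a+H(W_{a+1})\geq0$ for $a<N$, which gives the first two claims. Also $d_{a-1}-d_a=H(W_a)+e_a$. Summing over $a$ gives \eqref{dec_share}, since the ranges of summation in \eqref{def_cost} are disjoint. By the chain rule,
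\[
H(P_{[N]})=\sum_{a=0}^{N-1}d_a=\sum_kt_k\ell_k+\sum_aa\,e_a .
\]
Every index $a$ in \eqref{def_cost} is at least $t_k-1$, and \eqref{dec_rand} follows.
\end{IEEEproof}
\begin{Remark}\normalfont
Dropping the terms $e_a$ from \eqref{dec_share} gives the averaged form of the different-threshold-bound \cite{hrs,wlk}. Our task is to show that these terms cannot all be small when the secrets are short. The following lemma is the tool.
\end{Remark}

\begin{Lemma}[Two-Copy-Bound]\label{lem_copy}
Let $S,X,Z$ be finite random variables such that $S$ is uniform on $Q\geq2$ values, $S$ is independent of $X$, and $S$ is a function of $Z$. Let $X'$ be a conditionally independent copy of $X$ given $Z$. For any function $\phi$, the probability $p=\Pr(\phi(X,X')\neq S)$ is positive and
\begin{equation}
I(X;Z)\geq\Big(1-\frac1Q\Big)\log\frac1p-9 .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
The proof applies a second-moment argument to truncated likelihood ratios. See Appendix \ref{app_copy}.
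\end{IEEEproof}
\begin{Remark}\normalfont
For $Q=2$ the factor $1/2$ cannot be improved. Take $X$ uniform on $n$ values, and let $Z$ reveal $S$ and, only when $S=0$, also $X$. Then $I(X;Z)=\frac12\log n$, and testing whether $X=X'$ has error probability $1/(2n)$.
\end{Remark}

\subsection{linear scheme}\label{sec_scheme}

Let $R$ be a commutative ring containing $q\geq2$ elements $\omega_0,\ldots,\omega_{q-1}$ whose pairwise differences are units, and let $\mathbb A$ be a finite $R$-module. We use two instances. In the first, $R=\mathbb A=\mathbb F_q$. In the second, $R=\mathbb Z$, $q=2$, $(\omega_0,\omega_1)=(0,1)$, and $\mathbb A$ is any finite Abelian group.

For $i\in[N]$, write $i-1=\sum_\nu i_\nu q^\nu$ in base $q$, using the same number of digits for all $i$. The evaluation point of participant $i$ is
\[
\alpha_i=\sum_\nu\omega_{i_\nu}x^\nu\in R[x].
\]
For $i\neq j$, let $v(i,j)$ be the largest $\nu$ such that $q^\nu$ divides $i-j$. Then $\alpha_i-\alpha_j$ is $x^{v(i,j)}$ times a unit of the power series ring $R[[x]]$. At most $\lfloor(N-1)/q^\nu\rfloor$ indices $j\neq i$ have $v(i,j)\geq\nu$. Therefore, for every $i$,
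\begin{equation}\label{def_w}
\sum_{j\neq i}v(i,j)\leq w_q:=\sum_{\nu\geq1}\Big\lfloor\frac{N-1}{q^\nu}\Big\rfloor<\frac{N-1}{q-1}.
\end{equation}

\begin{Definition}[Layered Polynomial]\normalfont\label{def_layer}
Let $\tau_0\leq\cdots\leq\tau_{L-1}$ be integers in $[N]$. Put $M=L+w_q$, and put $\tau_r=\tau_{L-1}$ for $L\leq r<M$. For $0\leq r<M$, the $r$-th \emph{layer} is a polynomial $f_r(y)$ of degree less than $\tau_r$. All coefficients of all layers are independent and uniform in $\mathbb A$. The \emph{head} $\lambda_r$ is the coefficient of $y^{\tau_r-1}$ in $f_r$. The shares are
\begin{equation}
P_i=F(\alpha_i)\bmod x^M,\qquad\text{where}\quad F(y)=\sum_{r=0}^{M-1}x^rf_r(y).
\end{equation}
Each share consists of $M$ elements of $\mathbb A$.
\end{Definition}

\begin{Lemma}\label{lem_layer}
Let $A\subseteq[N]$ and $0\leq r<L$.
\begin{enumerate}
\item If $|A|\geq\tau_r$, then $P_A$ determines $f_0,\ldots,f_r$.
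\item If $|A|<\tau_r$, then $(\lambda_r,\ldots,\lambda_{L-1})$ is independent of $(P_A,f_0,\ldots,f_{r-1})$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $\Pi(y)=\prod_{i\in A}(y-\alpha_i)$. This polynomial is monic and has coefficients in $R[x]$.

For the first claim, let $F_A$ be the remainder of $F$ on division by $\Pi$. It has coefficients in $\mathbb A[x]$, has degree less than $|A|$, and agrees with $F$ at $\alpha_i$ for $i\in A$. The differences $\alpha_i-\alpha_j$ are invertible as Laurent series in $x$, so Lagrange's formula holds:
\begin{equation}\label{lagrange}
F_A(y)=\sum_{i\in A}F(\alpha_i)\prod_{j\in A\setminus\{i\}}\frac{y-\alpha_j}{\alpha_i-\alpha_j}.
\end{equation}
By \eqref{def_w}, each product has coefficients in $x^{-w_q}R[[x]]$. Replacing $F(\alpha_i)$ by $P_i$ therefore changes the right-hand side by a multiple of $x^{M-w_q}=x^L$. So $P_A$ determines $F_A$ modulo $x^L$. Modulo $x^{r+1}$, the polynomial $F$ has degree less than $\tau_r\leq|A|$, and so it is its own remainder. Hence $F\equiv F_A\pmod{x^{r+1}}$, which gives $f_0,\ldots,f_r$.

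For the second claim, take $r\leq u<L$ and $\gamma\in\mathbb A$, and consider
\[
E(y)=\gamma\,x^u\,y^{\tau_u-1-|A|}\,\Pi(y)\bmod x^M .
\]
It is divisible by $x^u$ and has degree less than $\tau_u$ in $y$. Since $\tau_0,\ldots,\tau_{M-1}$ is non-decreasing, the map $F\mapsto F+E$ permutes the possible values of $F$. It fixes $P_A$ and the layers before the $u$-th. The coefficient of $y^{\tau_u-1}$ in $E$ is exactly $\gamma x^u$, so the map adds $\gamma$ to $\lambda_u$ and fixes every other head. Composing these maps shows that, given $(P_A,f_0,\ldots,f_{r-1})$, all values of $(\lambda_r,\ldots,\lambda_{L-1})$ are equally likely.
\end{IEEEproof}
\begin{Remark}\normalfont
If $R=\mathbb F_q$ and $q\geq N$, then $w_q=0$, the points can be taken constant, and we get an independent combination of Shamir schemes. For smaller $q$, two participants may have the same constant term. The difference of their shares then acts as a derivative, and it supplies the missing information a few positions later. The last $w_q$ layers absorb this delay for all thresholds together.
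\end{Remark}

\section{share size}
\subsection{converse}

We use the notation of Section \ref{sec_lower} and put $\rho_k=1-2^{-\ell_k}$. The first lemma says that a small cost $c_k$ forces a lower bound on $e_a$ at every level up to the next threshold.

\begin{Lemma}\label{lem_level}
For every $k\in[K]$ and every $a$ with $t_k\leq a<t_{k+1}$,
\begin{equation}\label{level}
2^{-(c_k+9)/\rho_k}\leq e_a+\frac1{N-a+1}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
We fix $t_k-2$ shares and apply Lemma \ref{lem_copy} to the share of a random participant. See Appendix \ref{app_level}.
\end{IEEEproof}

\begin{Lemma}[Cost of A Threshold]\label{lem_cost}
Every weakly secure scheme satisfies
\[
c_k\geq\rho_k\log g_k-\log\log(2g_k)-10 .
\]
If the scheme is linear, then $c_k\geq\log(g_k+1)$.
\end{Lemma}
\begin{IEEEproof}
For the first claim we may assume $c_k\leq\log g_k$. Sum \eqref{level} over the $g_k-1$ values $t_k\leq a\leq t_{k+1}-2$. By \eqref{def_cost}, the terms $e_a$ add up to at most $c_k-1$. Since $N-a+1\geq t_{k+1}-a$, the fractions add up to at most $\ln g_k$. The left-hand side of \eqref{level} is at most $1$, so adding it once more gives
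\[
g_k\,2^{-(c_k+9)/\rho_k}\leq c_k+\ln g_k\leq2\log(2g_k).
\]
Taking logarithms and using $\rho_k\leq1$ proves the claim. The linear case is proved in Appendix \ref{app_linear}.
\end{IEEEproof}

\begin{Theorem}[Threshold-Gap-Bound]\label{thm_lower}
For every structure and every weakly secure scheme,
\begin{equation}\label{gap_general}
\frac1N\sum_{i\in[N]}H(P_i)\geq\sum_{k\in[K]}\max\big\{\ell_k,\ (1-2^{-\ell_k})\log g_k-\log\log(2g_k)-10\big\}.
\end{equation}
If the scheme is linear, then
\begin{equation}\label{gap_linear}
\frac1N\sum_{i\in[N]}H(P_i)\geq\sum_{k\in[K]}\max\{\ell_k,\ \log(g_k+1)\}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Combine \eqref{dec_share} with $c_k\geq\ell_k$ and Lemma \ref{lem_cost}.
\end{IEEEproof}
\begin{Remark}\normalfont
For $K=1$ we have $g_1+1=N-t_1+2$, so \eqref{gap_linear} is the Kilian--Nisan bound for linear schemes. For several thresholds, each is charged only for the distance to the next one.
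\end{Remark}

\subsection{achievability}

\begin{Lemma}\label{lem_bits}
For every simple structure and every integer $b\geq1$, there is a strongly secure linear scheme with share size at most
\[
b\sum_{k\in[K]}\lceil\ell_k/b\rceil+b\,w_{2^b}.
\]
\end{Lemma}
\begin{IEEEproof}
Use Definition \ref{def_layer} over $\mathbb F_{2^b}$, with $\lceil\ell_k/b\rceil$ layers having $\tau_r=t_k$ for each $k$. Let $S_k$ be $\ell_k$ of the bits of the heads of these layers, written in a fixed basis over $\mathbb F_2$. The two parts of Lemma \ref{lem_layer} give the decodable condition and the strong secure condition.
\end{IEEEproof}

A larger $b$ wastes more bits on a short secret but reduces $w_{2^b}$. To balance the two, let
\[
\beta=\big\lfloor\log\big(2g\log(2g)\big)\big\rfloor .
\]
Then $1\leq\beta\leq2\log(2g)$ and $2^\beta\geq g\log(2g)$. The function $b2^{-b}$ is non-increasing on the positive integers, so \eqref{def_w} gives
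\begin{equation}\label{overhead}
b\,w_{2^b}\leq2Kg\,b\,2^{-b}\leq2Kg\,\beta\,2^{-\beta}\leq4K\qquad\text{for all }b\geq\beta .
\end{equation}

\begin{Theorem}\label{thm_upper}
Every simple structure has a strongly secure linear scheme with share size at most
\begin{equation}\label{upper_dense}
\sum_{k\in[K]}\ell_k+N-2 .
\end{equation}
If all secrets have $\ell$ bits, it also has one with share size at most
\begin{equation}\label{upper_sparse}
K\big(\max\{\ell,\beta\}+4\big).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
For \eqref{upper_dense}, take $b=1$ in Lemma \ref{lem_bits} and note that the integer $w_2$ is less than $N-1$. For \eqref{upper_sparse}, take $b=\max\{\ell,\beta\}$ and use \eqref{overhead}.
\end{IEEEproof}
\begin{Remark}\normalfont
With one bit at each of the thresholds $2,\ldots,N$, the shares have at most $2N-3$ bits. By the Kilian--Nisan bound, any independent combination of threshold schemes needs $\sum_{t=2}^N\log(N-t+2)=\log N!$ bits. There is a gain already for $N=4$. Here $w_2=1$, the points are $0,1,x,1+x$, and a share takes $16$ values instead of at least $24$.
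\end{Remark}

\begin{Corollary}\label{cor_group}
For every finite Abelian group $\mathbb A$, independent uniform elements of $\mathbb A$, one for each threshold $2,\ldots,N$, can be shared under the strong secure condition with at most $2N-3$ group elements per share. Sharing and decoding use integer coefficients that do not depend on $\mathbb A$.
\end{Corollary}
\begin{IEEEproof}
Use Definition \ref{def_layer} with $R=\mathbb Z$, $L=N-1$ and $\tau_r=r+2$ for $r<L$. The secrets are $\lambda_0,\ldots,\lambda_{L-1}$. Lemma \ref{lem_layer} applies, and the decoder \eqref{lagrange} has integer coefficients.
\end{IEEEproof}

We now compare the two directions.

\begin{Theorem}\label{thm_sharp}
Consider a simple structure with $\ell$-bit secrets. Put $m=\max\{\ell,\log g\}$ and $\Delta=\log(g/G)$. Then
\begin{align}
m-\Delta&\leq\frac{s^{\mathrm{lin}}}K\leq m+\log\log(2g)+5,\label{sharp_lin}\\
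m-2^{-\ell}\log g-\Delta-\log\log(2g)-10&\leq\frac sK\leq\frac{s^{\mathrm{lin}}}K .\label{sharp_all}
\end{align}
For evenly spaced thresholds, $\Delta=0$. For all $N$, $K$ and $\eta>0$, we have $\Delta\leq2/\eta$ for all but a fraction $\eta$ of the $K$-element sets of thresholds.
\end{Theorem}
\begin{IEEEproof}
The upper bound is \eqref{upper_sparse}. The average of $\log g_k$ is $\log G=\log g-\Delta$. By concavity, the average of $\log\log(2g_k)$ is at most $\log\log(2G)\leq\log\log(2g)$. The lower bounds now follow from Theorem \ref{thm_lower}.

For a uniformly random set of thresholds, $(t_1-1,g_1,\ldots,g_K)$ is a uniformly random composition of $N$ into $K+1$ positive parts. So for $1\leq j\leq N-K$,
\[
\Pr(g_k=j)=\binom{N-j-1}{K-1}\Big/\binom{N-1}{K}\leq\frac1g .
\]
Hence $\Pr(\log(g/g_k)\geq v)\leq2^{-v}$ for $v\geq0$, and $\mathbb E\Delta\leq\log e<2$. As $\Delta\geq0$, Markov's inequality gives the last claim.
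\end{IEEEproof}
\begin{Remark}\normalfont
Let $g\to\infty$ with $\Delta=o(\log g)$. Then $s^{\mathrm{lin}}=(1+o(1))Km$ for every $\ell$. If also $\ell\to\infty$, however slowly, then $s=(1+o(1))Km$. For one-bit secrets the bounds on $s$ differ by a factor $2+o(1)$.
\end{Remark}

With many secrets per threshold the two secure conditions differ. The saving that the weak one allows is still available for short secrets.

\begin{Theorem}\label{thm_order}
Fix $\gamma>0$ and consider structures with $2G\geq(2g)^\gamma$ and arbitrary $n_k,\ell_k$. Up to constant factors depending only on $\gamma$, the smallest share size is
\begin{align}
&\sum_{k\in[K]}n_k\ell_k+K\log(2g)&&\text{under the strong secure condition},\\
&\sum_{k\in[K]}\Big(1+\frac{n_k}{t_k}\Big)\ell_k+K\log(2g)&&\text{under the weak secure condition}.
\end{align}
The upper bounds are met by linear schemes and hold for every structure, with absolute constants.
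\end{Theorem}
\begin{IEEEproof}
By \eqref{gap_general} and concavity, the share size is at least $\sum_k\ell_k$, and also at least
\[
K\max\{1,\tfrac12\log G-\log\log(2G)-10\}=\Omega(K\log(2G))=\Omega(\gamma K\log(2g)).
\]
Under the strong condition, the secrets with threshold $t_k$ act as one secret of $n_k\ell_k$ bits. The first claim then follows from these bounds, Lemma \ref{lem_bits} with $b=\beta$, and \eqref{overhead}.

Under the weak condition we also use the threshold-product-bound \cite[Lemma 5]{wlk}, see also \cite{ryh}. It states that the average entropy of any $t_K$ shares is at least $\sum_kn_k\ell_k/t_k$. This completes the converse.

For the scheme, use Definition \ref{def_layer} over $\mathbb F_{2^\beta}$. For each $k$, take $\lceil(n_k-1)\ell_k/(\beta t_k)\rceil$ data layers followed by $\lceil\ell_k/\beta\rceil$ further layers, all with $\tau_r=t_k$. Read $S_{k,1}$ from the heads of the latter. Read disjoint $\ell_k$-bit strings $D_{k,2},\ldots,D_{k,n_k}$ from the coefficients of the data layers, and put $S_{k,j}=S_{k,1}+D_{k,j}$ for $j\geq2$. These secrets are independent and uniform, and the first part of Lemma \ref{lem_layer} gives the decodable condition. By its second part, $S_{k,1}$ is independent of $(P_A,D_{k,2},\ldots,D_{k,n_k})$ when $|A|<t_k$. So each $S_{k,j}$ is uniform given $P_A$. By \eqref{overhead}, the share size is at most $\sum_k(1+n_k/t_k)\ell_k+(2\beta+4)K$.
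\end{IEEEproof}
\begin{Remark}\normalfont
If $K\geq\epsilon N$, then every set of thresholds satisfies the hypothesis with $\gamma=1/\log(2/\epsilon)$, because $G\geq1$.
\end{Remark}

\section{information ratio and randomness}

In this section the structure is simple and all secrets have $\ell$ bits.

\subsection{information ratio}

The information ratio of a scheme is $\max_iH(P_i)/\ell$. Its infimum over all secret lengths is $K$ \cite{hrs,wlk}. We ask how long the secrets must be to come close to this value.

\begin{Theorem}\label{thm_ratio}
Let $0<\epsilon\leq1$ and $\mu=\min\{N,1+g/\epsilon\}$. Let $\ell^*$ be the least $\ell$ for which some scheme has information ratio at most $(1+\epsilon)K$. For every set of thresholds, $\ell^*\leq\lceil\log\mu\rceil$. For evenly spaced thresholds,
\begin{equation}\label{length_lower}
\ell^*\geq\frac{\log\mu-\log\log(2\mu)-22}{1+\epsilon}.
\end{equation}
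\end{Theorem}
\begin{IEEEproof}
Take $b=\ell=\lceil\log\mu\rceil$ and $q=2^b$ in Lemma \ref{lem_bits}. The ratio is at most $K+w_q$. If $q\geq N$, then $w_q=0$. Otherwise $q-1\geq g/\epsilon$, and \eqref{def_w} gives $w_q\leq\epsilon K$.

For the converse, take a scheme with $\ell=\ell^*$ and ratio at most $(1+\epsilon)K$, and let $\rho=1-2^{-\ell}$. By \eqref{dec_share}, $\sum_ae_a\leq\epsilon K\ell$ and $\sum_kc_k\leq(1+\epsilon)K\ell$. Average \eqref{level} over the $N-1=Kg$ values $a=2,\ldots,N$. Each $k$ occurs $g$ times, so convexity gives
\[
2^{-((1+\epsilon)\ell+9)/\rho}\leq\frac{\epsilon\ell}g+\frac{1+\ln N}{N-1}.
\]
We have $\ell\leq\log(2\mu)$ and $\epsilon/g\leq2/\mu$. Since $(1+\ln z)/z$ decreases for $z\geq1$ and $2\leq\mu\leq N$, the last term is at most $2\log(2\mu)/\mu$. The right-hand side is thus at most $4\log(2\mu)/\mu$, and
\[
\log\mu-\log\log(2\mu)-2\leq\frac{(1+\epsilon)\ell+9}{\rho}\leq(1+\epsilon)\ell+9+\frac{2\ell+9}{2^\ell-1}.
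\]
The last fraction is at most $11$, which proves \eqref{length_lower}.
\end{IEEEproof}
\begin{Remark}\normalfont
When all thresholds are used, secrets of $\lceil\log(1+1/\epsilon)\rceil$ bits suffice, whatever $N$ is. On the other hand, \eqref{length_lower} with a small fixed $\epsilon$ gives a constant $c>0$ such that one-bit secrets need shares of more than $(1+c)(N-1)$ bits for all large $N$. So the additive term in \eqref{upper_dense} has the right order, even for nonlinear schemes.
\end{Remark}

\subsection{randomness}

The randomness of the dealer is a second resource \cite{bdv}. For long secrets its optimum is $\ell\,\Sigma$, where $\Sigma=\sum_k(t_k-1)$ \cite{wlk}. For short secrets and evenly spaced thresholds, $\ell$ is again replaced by $m=\max\{\ell,\log g\}$.

\begin{Theorem}\label{thm_rand}
Let $K\geq2$ and let the thresholds be evenly spaced. Every scheme has randomness at least
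\[
\Sigma\,\big(m-2^{-\ell}\log g-\log\log(2g)-10\big),
\]
and every linear scheme has randomness at least $\Sigma\,m$. The scheme attaining \eqref{upper_sparse} has randomness at most $\Sigma\,(m+\log\log(2g)+13)$.
\end{Theorem}
\begin{IEEEproof}
The lower bounds follow from \eqref{dec_rand}, the inequality $c_k\geq\ell$, and Lemma \ref{lem_cost}.

In the scheme, $b=\max\{\ell,\beta\}$ and $F$ consists of $b\sum_kt_k+b\,w_{2^b}t_K$ bits. By \eqref{overhead}, the randomness is at most $b\Sigma+K\beta+4Kt_K$. Even spacing gives $\Sigma=Kt_K/2$, and $K\geq2$ gives $\beta\leq2\log(2g)\leq2g\leq2t_K$. So the randomness is at most $(b+12)\Sigma$. Finally, $b\leq m+\log\log(2g)+1$.
\end{IEEEproof}

\section{Conclusions and future direction}

\begin{table}[h]
\caption{leading terms for evenly spaced thresholds with one $\ell$-bit secret each}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
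& separate Shamir schemes & layered polynomial & converse for all schemes\\
\hline
share size divided by $K$ & $\max\{\ell,\log N\}$ & $\max\{\ell,\log g\}$ & $\max\{\ell,(1-2^{-\ell})\log g\}$\\
\hline
randomness divided by $\Sigma$, $K\geq2$ & $\max\{\ell,\log N\}$ & $\max\{\ell,\log g\}$ & $\max\{\ell,(1-2^{-\ell})\log g\}$\\
\hline
secret length for ratio $(1+\epsilon)K$ & $(\log N)/(1+\epsilon)$ & $\log\mu$ & $(\log\mu)/(1+\epsilon)$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} collects the results. When the thresholds are spread out, the price of a short secret is set by the distance between thresholds and not by the number of participants.

Two constants remain undetermined for one-bit secrets. With all thresholds in use and $N$ large, the optimal number of bits per threshold lies between $1+c$ and $2$. With widely spaced thresholds, we do not know whether nonlinear schemes can gain the factor $2$ that \eqref{sharp_all} allows.

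The main open case is that of clustered thresholds, such as $2,\ldots,K+1$ with $K=o(N)$. For one-bit secrets our bounds are then $\Omega(K+\log N)$ and $O(K\log(N/K))$. A small example shows that clustering can help. Take the thresholds $2$ and $3$, and $N$ distinct points $\alpha_i$ of trace zero in the binary field of degree $\lceil\log N\rceil+1$. Give participant $i$ the value at $\alpha_i$ of $r_0+r_1y+S_2y^2$, where $r_0,r_1$ are uniform in this field, $S_2$ is uniform in $\mathbb F_2$, and $S_1=\mathrm{Tr}(r_1)$. One share is independent of both secrets, and three shares determine the polynomial. Two shares give $r_1+S_2(\alpha_i+\alpha_j)$, whose trace is $S_1$. They hide $S_2$, as adding $(y-\alpha_i)(y-\alpha_j)$ shows. So these two thresholds cost only $\lceil\log N\rceil+1$ bits together, and the term $\Delta$ cannot be removed from \eqref{sharp_lin}. We do not know whether long clusters save more than a constant factor.

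\appendices

\section{proofs for problem formulation}
\subsection{proof of lemma \ref{lem_copy}}\label{app_copy}

We discard values of probability zero. Define the likelihood ratio
\[
\Lambda(x,z)=\frac{\Pr(X=x|Z=z)}{\Pr(X=x)},
\]
so that $I(X;Z)=\mathbb E\log\Lambda(X,Z)$. Since $Z$ determines $S$ and $X$ is independent of $S$, we have $\mathbb E[\Lambda(x,Z)|S=\sigma]=1$ for all $x$ and all values $\sigma$ of $S$. Let $p_\sigma$ be the error probability of $\phi$ given $S=\sigma$. Its average over $\sigma$ is $p$.

Fix $\theta>0$. Let $\Lambda_\theta$ equal $\Lambda$ where $\Lambda\leq\theta$, and $0$ elsewhere. Put
\begin{align*}
\pi_\sigma(x)&=\mathbb E[\Lambda_\theta(x,Z)|S=\sigma]\in[0,1],\\
\kappa_\sigma(x,x')&=\mathbb E[\Lambda_\theta(x,Z)\Lambda_\theta(x',Z)|S=\sigma]\in[0,\theta].
\end{align*}
Write $\langle\cdot\rangle$ for the expectation over $x,x'$ drawn independently from the distribution of $X$.

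We first bound $\langle\kappa_\sigma\kappa_{\sigma'}\rangle$ from above for $\sigma\neq\sigma'$. By the definition of $X'$,
\[
\Pr(X=x)\Pr(X=x')\,\kappa_\sigma(x,x')\leq\Pr(X=x,X'=x'|S=\sigma),
\]
so $\langle\kappa_\sigma1_{\{\phi\neq\sigma\}}\rangle\leq p_\sigma$. At every pair $(x,x')$, the value of $\phi$ differs from $\sigma$ or from $\sigma'$. Hence
\begin{equation}\label{kernel_upper}
\langle\kappa_\sigma\kappa_{\sigma'}\rangle\leq\theta(p_\sigma+p_{\sigma'}).
\end{equation}
For a lower bound, let $Z_\sigma$ and $Z_{\sigma'}$ be independent, with the distributions of $Z$ given $S=\sigma$ and given $S=\sigma'$. Then
\begin{equation}\label{kernel_lower}
\langle\kappa_\sigma\kappa_{\sigma'}\rangle=\mathbb E\Big[\big\langle\Lambda_\theta(x,Z_\sigma)\Lambda_\theta(x,Z_{\sigma'})\big\rangle^2\Big]\geq\langle\pi_\sigma\pi_{\sigma'}\rangle^2 .
\end{equation}

Let $\pi=Q^{-1}\sum_\sigma\pi_\sigma$, and let $u=\langle\pi\rangle=\Pr(\Lambda(X,Z)\leq\theta)$. We use in turn convexity, the inequality $\pi_\sigma^2\leq\pi_\sigma$, the bounds \eqref{kernel_upper} and \eqref{kernel_lower}, and concavity:
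\[
u^2-\frac uQ\leq\Big\langle\pi^2-\frac\pi Q\Big\rangle\leq\frac1{Q^2}\sum_{\sigma\neq\sigma'}\langle\pi_\sigma\pi_{\sigma'}\rangle\leq\frac1{Q^2}\sum_{\sigma,\sigma'}\sqrt{\theta(p_\sigma+p_{\sigma'})}\leq\sqrt{2\theta p}.
\]
If $u\geq1/Q$, the left-hand side is at least $(u-1/Q)^2$. So in all cases
\begin{equation}\label{tail}
\Pr(\Lambda(X,Z)\leq\theta)\leq\frac1Q+(2\theta p)^{1/4}.
\end{equation}
The left-hand side equals $1$ for large $\theta$, which shows that $p>0$.

The lemma is trivial for $p>1/2$. Otherwise let $V=\log(1/(2p))\geq0$. The definition of $\Lambda$ gives $\Pr(\Lambda(X,Z)\leq\theta)\leq\theta$ for all $\theta>0$. Together with \eqref{tail}, this yields
\begin{align*}
I(X;Z)&=\int_0^\infty\Pr(\Lambda(X,Z)>2^v)\,dv-\int_0^\infty\Pr(\Lambda(X,Z)<2^{-v})\,dv\\
&\geq\int_0^V\Big(1-\frac1Q-2^{(v-V)/4}\Big)dv-\int_0^\infty2^{-v}\,dv\\
&\geq\Big(1-\frac1Q\Big)V-5\log e .
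\end{align*}
The result follows because $V=\log(1/p)-1$ and $1+5\log e<9$.

\section{proofs for share size}
\subsection{proof of lemma \ref{lem_level}}\label{app_level}

For sets $B\subseteq D\subseteq[N]$ with $|B|=t_k-2$ and $|D|=a-1$, put
\begin{equation}\label{def_YZ}
Y=(P_B,W_{t_k-1}),\qquad Z=(P_D,S_k).
\end{equation}
Since $|D|\geq t_k-1$, the variable $Y$ is a function of $Z$. Moreover, $Z$ and $(P_D,W_a)$ determine each other. Indeed, they coincide if $a=t_k$, and otherwise $W_a$ is constant and $P_D$ determines $S_k$. Averaging over $B$, $D$ and $i\notin D$, and using Lemma \ref{lem_dec}, we get
\begin{equation}\label{avg_info}
\operatorname{avg}I(P_i;Z|Y)=h_{t_k-2}-h_{a-1}\leq c_k ,
\end{equation}
with equality if $a=t_{k+1}-1$.

The lemma is trivial for $a=N$, so let $n=N-a+1\geq2$. Averaging also over $j\notin D\cup\{i\}$ gives
\begin{equation}\label{avg_err}
\operatorname{avg}I(P_i;P_j|Z)=e_a .
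\end{equation}

Fix $B$ and $D$, and condition on a value $Y=y$. Let $J$ be uniform on the $n$ participants outside $D$ and independent of the scheme, and let $X=(J,P_J)$. For each $i\notin D$, the pair $(Y,P_i)$ is a function of $t_k-1$ shares. So given $Y=y$, the secret $S_k$ is uniform and independent of $X$. Thus Lemma \ref{lem_copy} applies with $Q=2^{\ell_k}$, and
\[
I(X;Z|Y=y)=\frac1n\sum_{i\notin D}I(P_i;Z|Y=y).
\]

Define $\phi$ as follows. If $X$ and $X'$ carry different indices $i$ and $j$, apply the decoder of the set $B\cup\{i,j\}$ to their two share values and to the value of $P_B$ contained in $y$. If the indices are equal or the decoder is undefined, output anything.

The indices are equal with probability $1/n$. Given $Z=z$ and different indices $i,j$, the two share values are drawn from the product of the conditional distributions of $P_i$ and $P_j$. The output is correct whenever the pair lies in the support of the conditional joint distribution of $(P_i,P_j)$. Let $\nu$ be the probability of this support under the product distribution. The log-sum inequality gives
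\[
I(P_i;P_j|Z=z)\geq-\log\nu\geq1-\nu .
\]
So by \eqref{avg_err}, the error probability of $\phi$, averaged over $y$, $B$ and $D$, is at most $e_a+1/n$.

Now average the inequality of Lemma \ref{lem_copy} over $y$, $B$ and $D$. By \eqref{avg_info} and the convexity of $-\log$,
\[
c_k\geq\rho_k\log\frac1{e_a+1/n}-9,
\]
which is \eqref{level}.

\subsection{proof of the linear case of lemma \ref{lem_cost}}\label{app_linear}

Take $a=t_{k+1}-1$ in \eqref{avg_info}, and write $U=(D\setminus B)\cup\{i\}$. This shows that $c_k$ is the average of
\[
I(P_i;P_{U\setminus\{i\}},S_k\,|\,Y)
\]
over disjoint sets $B,U$ with $|B|=t_k-2$ and $|U|=g_k+1$, and over $i\in U$. Here $Y$ is as in \eqref{def_YZ}.

Fix $B$ and $U$. By linearity, conditioning on $Y$ amounts to restricting the underlying uniform vector to the subspace $\{Y=0\}$. On this subspace, let $V_i$ and $V_S$ be the spaces of linear forms spanned by the bits of $P_i$ and of $S_k$. For $i\in U$ define
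\[
V_i'=V_i\cap\Big(V_S+\sum_{j\in U\setminus\{i\}}V_j\Big).
\]
Then $\dim V_i'=I(P_i;P_{U\setminus\{i\}},S_k|Y)$.

As $S_k$ is independent of $(Y,P_i)$, we have $\dim V_S=\ell_k$ and $V_S\cap V_i=\{0\}$. Fix a nonzero form $\sigma\in V_S$. For distinct $i,j\in U$, the decodable condition gives $\sigma=v_i+v_j$ with $v_i\in V_i$ and $v_j\in V_j$. This equation shows that $v_i\in V_i'$ and $v_j\in V_j'$.

We finish with the counting argument of Kilian and Nisan. Let $C_i$ be the set of vectors on which $\sigma$ equals $1$ and all forms in $V_i'$ vanish. The sets $C_i$, $i\in U$, are pairwise disjoint, because $\sigma\in V_i'+V_j'$. Since $\sigma\notin V_i'$, the set $C_i$ is a fraction $2^{-\dim V_i'}$ of $\{\sigma=1\}$. Hence
\[
\sum_{i\in U}2^{-\dim V_i'}\leq1 .
\]
By convexity, the average of $\dim V_i'$ over $i\in U$ is at least $\log|U|=\log(g_k+1)$. Averaging over $B$ and $U$ completes the proof.

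\end{document}
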